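\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,enumerate,geometry,hyperref}
\journal{arXiv}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Result}{Result}
\newcommand{\CMP}{\mathrm{CMP}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{On stationary point processes with Conway--Maxwell--Poisson counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct a stationary point process on the line whose count in every interval has exactly a Conway--Maxwell--Poisson distribution, with mean equal to the length of the interval and with a common dispersion parameter $\nu>1$. The construction works for all $\nu$ sufficiently close to $1$. For every $\nu>1$, however large, it gives a process with this property on all sufficiently long intervals. The restriction on length cannot be removed when $\nu\ge10$, and the length required grows at least linearly in $\nu$. It was known that no such process can have independent increments. As a consequence, there are arbitrarily underdispersed stationary count series in which every sum of consecutive terms is Conway--Maxwell--Poisson with the same dispersion.
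\end{abstract}
\end{frontmatter}

\section{Introduction}

The Conway--Maxwell--Poisson (CMP) distribution \citep{CM,Shm} is a standard model for underdispersed counts. In the mean parametrization of \citet{H17}, a variable $Y_t\sim\CMP(t,\nu)$ has probabilities
\begin{equation}
p_k(t)=\frac{1}{Z(\lambda,\nu)}\frac{\lambda^k}{(k!)^\nu},\qquad k=0,1,2,\ldots,
\end{equation}
where $Z$ normalizes and the rate $\lambda=\lambda(t,\nu)$ is chosen so that $EY_t=t$.

At $\nu=1$ this is the Poisson distribution. \citet{H20} proved that as $\nu\to\infty$ it converges to the distribution on $\lfloor t\rfloor$ and $\lceil t\rceil$ with mean $t$. Both ends of this bridge count the points of a stationary process in an interval of length $t$. The first process is the Poisson process, and the second is the lattice $\mathbb Z+U$ with $U$ uniform on $(0,1)$. We ask whether the distributions in between arise in the same way, that is, whether some stationary point process $N$ satisfies
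\begin{equation}\label{eq:goal}
N(0,t]\sim\CMP(t,\nu).
\end{equation}

A CMP process with independent stationary increments was proposed by \citet{Zhu}. However, \citet{GX} showed that it does not exist for any $\nu>0$ other than $1$, because the CMP distribution is not infinitely divisible. The known mechanisms for the distribution do not describe counts over intervals. It is the equilibrium size of a queue \citep{CM}, and for $\nu\ge2$ it is a sum of independent Bernoulli variables, by the real-rootedness theorem of \citet{KM}. Renewal processes give underdispersed interval counts, but from other families \citep{Win}. Related existence problems have been studied for negative binomial counts \citep{DM} and for prescribed correlation functions \citep{KLS}.

This paper shows that a CMP process does exist once dependent increments are allowed, and that there is a limit to how underdispersed it can be on short intervals.

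\begin{theorem}\label{thm}
\begin{enumerate}[(i)]
\item There is an $\eps_0>0$ such that, for each $\nu\in[1,1+\eps_0]$, some stationary simple point process satisfies \eqref{eq:goal} for every $t>0$.
\item For each $\nu\ge1$ there are a finite $t_0(\nu)$ and a stationary simple point process satisfying \eqref{eq:goal} for every $t\ge t_0(\nu)$.
\item If $m$ is a positive integer and $\nu\ge10m$, no stationary point process satisfies \eqref{eq:goal} at both $t=m$ and $t=2m$. Hence $t_0(\nu)>\lfloor\nu/10\rfloor$ whenever $\nu\ge10$.
\end{enumerate}
\end{theorem}

The equalities in (i) and (ii) are exact, tails included, and one process serves all the stated lengths. As far as we know, these are the first such processes for any $\nu>1$.

The proof passes from counts to the gaps between points. An \emph{array} is a sequence $g=(g_n)_{n\ge1}$ of functions on $(0,\infty)$. Call it \emph{realizable} if there is a stationary sequence of positive gaps $X_i$ with mean $1$ such that $S_n=X_1+\cdots+X_n$ has density $g_n$ for every $n$. The array to be realized is
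\begin{equation}\label{eq:f}
f_n(t)=\frac{d^2}{dt^2}E(n-Y_t)^+=\sum_{k<n}(n-k)p_k''(t).
\end{equation}
Parts (i) and (ii) follow from two lemmas. These and Theorem~\ref{thm} are proved in the Appendix.

\begin{lemma}\label{lem:1}
We have $\int f_n=1$ and $\int tf_n=n$. If a realizable array agrees with $f$ on $(t_0,\infty)$ for every $n$, then some stationary simple point process satisfies \eqref{eq:goal} for all $t\ge t_0$.
\end{lemma}

\begin{lemma}\label{lem:2}
For each $\nu\ge1$ there are a finite $t_0$ and a realizable array that agrees with $f$ on $(t_0,\infty)$ for every $n$. If $\nu$ is close enough to $1$, then $f$ itself is realizable.
\end{lemma}

To prove Lemma~\ref{lem:2} we start from independent gaps whose sums have slightly lighter tails than $f$. Weak dependence between gaps corrects the centre of each distribution, and rare runs of short or long gaps supply the missing tails. Every modification is designed to act linearly on the laws of the $S_n$, which lets us remove the last error exactly. The idea of changing the joint law of the gaps without changing the laws of their sums goes back to the quasi-Poisson process of \citet{Mor}. Here we change selected sums by prescribed amounts.

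\section{Practical implications}

\subsection{Counts observed over unequal exposures}
Mean-parametrized CMP regression accounts for exposure by rescaling the mean while keeping $\nu$ fixed \citep{H17}. Theorem~\ref{thm} shows that a single stream of events can behave in exactly this way. Given a continuous increasing cumulative intensity $\Lambda$, let the count in $(s,t]$ be $N(\Lambda(s),\Lambda(t)]$. It has the $\CMP(\Lambda(t)-\Lambda(s),\nu)$ distribution on every interval when $1\le\nu\le1+\eps_0$. For larger $\nu$, this holds on every interval whose expected count is at least $t_0(\nu)$.

\subsection{Count series that are closed under aggregation}
Fix $\nu\ge1$ and $\mu\ge t_0(\nu)$. The counts $N((i-1)\mu,i\mu]$ form a stationary series, and the sum of any $n$ consecutive terms is $\CMP(n\mu,\nu)$. Daily, weekly and yearly totals can therefore all follow CMP models with one dispersion parameter.

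The variance $V(t)$ of $Y_t$ satisfies
\begin{equation}\label{eq:V}
V(t)=\frac t\nu+\frac{\nu-1}{2\nu^2}+O(1/t)
\end{equation}
\citep[Proposition 3.1]{Gau}. So the variance-to-mean ratio of the series can be made arbitrarily small. The autocovariances are determined by $V$. In particular, the lag-one covariance is $V(2\mu)/2-V(\mu)$, which tends to $-(\nu-1)/(4\nu^2)$ as $\mu\to\infty$.

\subsection{A limit to arbitrary underdispersion}
Any mean is compatible with any dispersion in a single CMP distribution \citep{H20}. Part (iii) shows that this freedom is lost when counts are pooled. The proof uses only that the count over $2m$ is a sum of two counts over $m$. For example, at the value $\nu=52.26$ fitted in that paper, two $\CMP(5,\nu)$ counts cannot have a $\CMP(10,\nu)$ total, whatever their joint distribution.

\section{Conclusion}
The mean-parametrized CMP distribution is the exact counting law of a stationary point process, on all intervals under mild underdispersion and on all long intervals under arbitrary underdispersion. Although both ends of the bridge in \citet{H20} are counting laws on all intervals, the part $10\le\nu<\infty$ is not.

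Our processes are mixtures, and we claim neither ergodicity nor numerical values for $\eps_0$ and $t_0(\nu)$. It remains open which $\nu<10$ admit a process on all intervals, whether $t_0(\nu)$ can be taken to be $O(\nu)$, and what happens for $0<\nu<1$.

\appendix

\section{Proof of Lemmas 1 and 2}

Throughout, $x=t/n$ and $J(x)=x-1-\log x$. We write $\gamma_\alpha$ for the gamma density with shape $\alpha$ and mean $1$, and $\hat v(s)=\int e^{-sy}v(y)\,dy$. The letters $K$ and $c$ denote positive constants that may change between occurrences. Unless stated otherwise, estimates are uniform for $\nu$ in a compact subset of $[1,\infty)$ and for small values of the parameter $\delta$ introduced in Result~\ref{res:ref}.

An array $g$ \emph{has an expansion with rate $I$} if, for every $m$ and uniformly for $x$ in compact subsets of $(0,\infty)$,
\[
g_n(nx)=n^{-1/2}e^{-nI(x)}\Big\{\sum_{j<m}A_j(x)n^{-j}+O(n^{-m})\Big\}
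\]
with smooth coefficients $A_j$. For $a\in[1/4,1/2]$, define an operator on arrays by
\[
(\cP g)_n(t)=\begin{cases}\frac{n+1}{n}\,g_{n+1}(t+x),&t<n,\\ g_{n-1}(t-a),&t>n,\end{cases}
\]
where $g_0=0$. The new point lies on the same side of the line $t=n$ and has a larger value of $nJ(x)$. We ignore the null set $t=n$. All estimates are uniform in $a$.

\subsection{The target array}

\begin{Result}\label{res:target}
\begin{enumerate}[(i)]
\item The array $f$ has an expansion with rate $\nu J$. Its coefficients $A_j$ are smooth in $(x,\nu)$, and $A_0>0$.
\item There is an $X_0>1$ such that, for $x\notin[1/X_0,X_0]$, we have $f_n(t)>0$,
\begin{equation}\label{eq:ratio}
(\cP f)_n(t)\le K\min(x,1/x)f_n(t),
\end{equation}
and
\begin{equation}\label{eq:ext}
\log\{tf_n(t)\}=-\nu nJ(x)+(\nu-1)n\log(1+1/t)+n\rho(t)+O(\log(1+n+t)).
\end{equation}
Here $|\rho(t)|\le K/(1+t)$, and $\sup_t|\rho(t)|\to0$ as $\nu\to1$.
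\end{enumerate}
\end{Result}

\begin{proof}
Put $\ell=\lambda^{1/\nu}$. By \citet[Theorem 1.1]{Gau},
\[
Z=e^{\nu\ell}(2\pi\ell)^{(1-\nu)/2}\nu^{-1/2}\{1+O(1/\ell)\}\qquad(\ell\to\infty),
\]
with a complete expansion in powers of $1/\ell$. Stirling's series and Laplace's method, applied to the sums $\sum_k k^j\lambda^k/(k!)^\nu$, show that this expansion is locally uniform in $\nu$, has coefficients smooth in $\nu$, and can be differentiated termwise. Hence $\ell=t+O(1)$, $V=t/\nu+O(1)$ and $V'=1/\nu+O(1/t)$, each with a complete expansion. Near $t=0$, both $\lambda$ and $V$ are analytic and equal to $t+O(t^2)$. Thus $V\asymp t$ and $V'$ is bounded on $(0,\infty)$. Since $d\log\lambda/dt=1/V$,
\begin{equation}\label{eq:der}
p_k'=p_k\frac{k-t}{V},\qquad p_k''=p_k\frac{(k-t)^2-V'(k-t)-V}{V^2}.
\end{equation}
Also $\sum_k p_k''=\sum_k kp_k''=0$.

(i) Put $y=k/t$ and $\Phi(y)=\nu(y\log y-y+1)$. By Stirling's series and \eqref{eq:der}, $u(k)=p_k''(t)$ has a complete expansion
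\begin{equation}\label{eq:u}
u(k)\sim t^{-1/2}e^{-t\Phi(y)}\sum_j c_j(y)t^{-j},
\end{equation}
locally uniformly in $y>0$. Its leading coefficient is $(y-1)^2$ times a positive smooth function. Since $p_{k+1}/p_k=\{\ell/(k+1)\}^\nu$, the tail sum of $|u|$ beyond any fixed $y\ne1$ is $O(t^Ke^{-t\Phi(y)})$, and so is the iterated tail sum.

We claim that if $u$ has the form \eqref{eq:u}, obeys this tail bound and sums to zero, then its partial sums also have the form \eqref{eq:u}. The forward difference in $k$ of $e^{-t\Phi}b(y)$ has a complete expansion with leading coefficient $(y^{-\nu}-1)b(y)$. Write $c_0=c_0(1)+(y^{-\nu}-1)b_0$, with $b_0$ smooth, and repeat this at each order. On any compact $y$-interval around $1$ we obtain
\[
u(k)=U(k+1)-U(k)+t^{-1/2}e^{-t\Phi(y)}\{\kappa(t)+O(t^{-m})\},
\]
where $U$ is a finite sum of the form \eqref{eq:u}. Summing over the interval gives $\kappa(t)=O(t^{-m})$. Now sum from its left end if $n\le t$, and from its right end otherwise. On any smaller interval this gives
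\[
\sum_{k<n}u(k)=U(n)+O\big(t^{1/2-m}e^{-t\Phi(n/t)}\big),
\]
which proves the claim.

By \eqref{eq:f}, two applications of the claim give an expansion for $f_n$. Its leading coefficient is $y^{-\nu}c_0(y)/(y^{-\nu}-1)^2$, which is positive. Finally, $t\Phi(n/t)=\nu nJ(x)$.

(ii) For small $x$, use $f_n=\sum_{k>n}(k-n)p_k''$. The numerator in the formula for $p_k''$ is of order $k^2$, because either $t$ is small, so that $V'$ is near $1$ while $k\ge2$, or else $k$ is large. The $p_k$ decrease geometrically for $k>n$. For large $x$, use \eqref{eq:f}, where the numerator is of order $t^2$ and the $p_k$ increase geometrically. Therefore
\[
f_n(t)\asymp x^{-2}p_{n+1}(t)\quad(x<1/X_0),\qquad f_n(t)\asymp p_{n-1}(t)\quad(x>X_0).
\]
Define $\rho$ by $\lambda=t(1+t)^{\nu-1}e^{\rho(t)}$. It is continuous in $(t,\nu)$ and vanishes at $\nu=1$. It is $O(t)$ at zero and $O(1/t)$ at infinity, so it has the stated properties. Stirling's formula and $Z\asymp e^{\nu t}(1+t)^{(1-\nu)/2}$ now give \eqref{eq:ext}.

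By \eqref{eq:der}, $p_{n+1}(t+x)\le Kp_{n+1}(t)$ in the first range and $p_{n-1}(t-a)\le Kp_{n-1}(t)$ in the second. Changing the index contributes the factor $\lambda(t+x)/(n+2)^\nu\le Kx$ or $(n-1)^\nu/\lambda(t-a)\le K/x$, respectively. This proves \eqref{eq:ratio}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:1}]
The function $E(n-Y_t)^+$ and its first two derivatives decay exponentially in $t$. Hence
\[
E(n-Y_t)^+=\int(u-t)^+f_n(u)\,du.
\]
At $t=0$ it has value $n$ and slope $-1$, which gives the two integrals.

A stationary sequence of positive gaps with mean $1$ is the Palm gap sequence of a stationary simple point process $N$ of intensity $1$ \citep[Section 13.3]{DVJ}. The variable $(N(0,t]-n)^+$ counts the points of $(0,t]$ whose $n$th successor also lies there. By Campbell's formula its mean is $E(t-S_n)^+$. Adding $n-t$ gives
\[
E(n-N(0,t])^+=E(S_n-t)^+.
\]
For $t\ge t_0$ the right side is $E(n-Y_t)^+$. These values, over all $n$, determine the distribution.
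\end{proof}

\subsection{A reference renewal process}

\begin{Result}\label{res:ref}
For small $\delta\ge0$ there is a density $\varphi=\gamma_{\nu+\delta}\{1+O(\delta)\}$ with mean $1$ whose rate function $I(x)=\sup_s\{-sx-\log\hat\varphi(s)\}$ satisfies
\begin{equation}\label{eq:I}
I=(\nu+\delta)J+O(\delta),\qquad I(x)-\nu J(x)=\delta(x-1)^{40}\omega(x).
\end{equation}
Here $\omega$ is smooth in $(x,\nu,\delta)$ and is bounded below by a positive constant on compact sets. The convolution powers $\varphi_n=\varphi^{*n}$ have an expansion with rate $I$, with coefficients smooth in $(x,\nu,\delta)$. For all $n$ and $t$,
\begin{equation}\label{eq:phi}
\varphi_n(t)\asymp\sqrt n\,t^{-1}e^{-C(n,t)},\qquad\text{where }C(n,t)=nI(t/n).
\end{equation}
\end{Result}

\begin{proof}
Fix a smooth density $\chi$ with compact support in $(0,\infty)$. Its $i$th derivative has transform $s^i\hat\chi(s)$. So there is a linear combination $\psi$ of $\chi,\ldots,\chi^{(39)}$, smooth in $(\nu,\delta)$, such that $\gamma_{\nu+\delta}+\delta\psi$ has the same moments of orders $0,\ldots,39$ as $\gamma_\nu$. Put
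\[
\varphi=\gamma_{\nu+\delta}+\delta\psi-\delta\Gamma\chi^{(40)},
\]
with a constant $\Gamma>0$ to be chosen. Then $\varphi/\gamma_{\nu+\delta}=1+O(\delta)$, which gives the first part of \eqref{eq:I}. The function $I-\nu J$ is smooth and vanishes at $\delta=0$. It also vanishes to order $40$ at $x=1$, because the first $39$ cumulants agree. Thus $\omega$ is smooth.

Increasing $\Gamma$ decreases $\hat\varphi$. Hence $I\ge(\nu+\delta)J-K_0\delta$ with $K_0$ independent of $\Gamma$, and so $I-\nu J\ge\delta$ wherever $J\ge K_0+1$. On the remaining compact set put $s=\nu(1/x-1)$, and choose $\Gamma$ so large that $\hat\gamma_\nu(s)-\hat\varphi(s)\ge\delta s^{40}$ there. Then
\[
I(x)-\nu J(x)\ge\log\{\hat\gamma_\nu(s)/\hat\varphi(s)\}\ge c\delta s^{40}.
\]
This gives the lower bound on $\omega$.

Tilt $\varphi$ exponentially to have mean $x$, rescale it to have mean $1$, and call the resulting density $q_x$. Then $\varphi_n(nx)=x^{-1}e^{-nI(x)}q_x^{*n}(n)$. Each $q_x$ is within a factor $1+O(\delta)$ of a gamma density with shape $\nu+\delta$ and mean $1+O(\delta)$. So these densities are uniformly bounded and have a uniformly bounded exponential moment. The Edgeworth expansion for densities therefore holds uniformly \citep[Section XVI.2]{Fel}, and its odd terms vanish at the mean. This gives the usual saddlepoint expansion \citep{Dan}, and $q_x^{*n}(n)\asymp n^{-1/2}$ for large $n$. For bounded $n$ the last estimate follows by comparison with the gamma density.
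\end{proof}

The function $C$ is convex and homogeneous of degree one, hence subadditive. Also $I\asymp J$ and $I'\le\nu+\delta$. By \eqref{eq:I},
\begin{equation}\label{eq:Theta}
0\le C(n,t)-\nu nJ(x)\le K\delta\Theta,\qquad\text{where }\Theta=nJ(x)\min(1,|x-1|).
\end{equation}

\subsection{Perturbations with a linear effect}

Call an array $h$ \emph{admissible} if $(\varphi_n+4h_n)$ is realizable. Countable mixtures of realizable arrays are realizable. So adding up to four admissible arrays to $(\varphi_n)$ gives a realizable array.

A function is \emph{balanced} if its integral and first moment vanish, and an array is balanced if all its terms are. Admissible arrays are balanced. Put
\[
\|h\|=\sup_{n,t}\,n^5|h_n(t)|/\varphi_n(t).
\]

A \emph{window} is a set of consecutive coordinates in a block of $L$ gaps. An \emph{end window} is one that contains the first or the last coordinate. The \emph{marginal} of a signed measure on a window is its image under the sum over that window.

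Suppose that $\varphi^{\otimes L}+\mu\ge0$ and that all end-window marginals of $\mu$ vanish. Concatenate independent blocks with this law and shift the index uniformly modulo $L$. A run of gaps that meets several blocks is a union of end windows, so this stationary sequence realizes
\begin{equation}\label{eq:block}
\varphi_n+\frac1L\sum(\text{marginals of $\mu$ on windows of size $n$}).
\end{equation}

\begin{Result}\label{res:pert}
There is a $c_0\in(0,1/4]$ for which the following hold.
\begin{enumerate}[(i)]
\item Every balanced array $e$ with $\|e\|\le c_0$ is admissible.
\item If $v_2,v_3,\ldots$ are balanced and $\sum_m\sup|v_m|/\varphi\le c_0$, then $h_n=\sum_{2\le m\le n}v_m*\varphi_{n-1}$ is admissible.
\item If $u$ and $v$ have integral zero and $|u|,|v|\le\varphi_L/5$, there is an admissible $h$ with $|h_n|\le\varphi_n/4$ for all $n$ and $h_n=u*v*\varphi_{n-2L}$ for $n\ge3L$.
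\item Suppose that the marginal of $\mu$ on each end window of size $n$ is bounded in absolute value by $\eps\varphi_n$. Then some signed measure $Q$ with $|Q|\le KL^4\eps\varphi^{\otimes L}$ has the same end-window marginals as $\mu$.
\end{enumerate}
\end{Result}

\begin{proof}
Let $\zeta$ be the exponential density with rate $M=\nu+2$, so that $\zeta*\varphi\le K\varphi$. Let $T_i$ denote convolution with $\zeta$ in coordinate $i$. A measure of the form $(T_i-T_j)\mu$ has zero marginal on every window that contains both or neither of $i$ and $j$.

For $v$ with integral zero, put $Rv(t)=v(t)+M\int_0^tv$. Then
\[
Rv-\zeta*Rv=v,\qquad\int Rv=-M\int tv.
\]
Moreover,
\[
\min\Big(\int_0^t\varphi_n,\int_t^\infty\varphi_n\Big)\le Kn\varphi_n(t).
\]
This follows from Chernoff's bound and \eqref{eq:phi} when $t\le2n$, and from \eqref{eq:phi} and $I'\ge c$ when $t>2n$. Hence $|v|\le\eps\varphi_n$ implies $|Rv|\le Kn\eps\varphi_n$. For a window $E$ of size $n$, let $[v]_E$ be $\varphi^{\otimes L}$ multiplied by $v/\varphi_n$, evaluated at the sum over $E$.

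(i) On coordinates $0,\ldots,n+1$, consider
\[
\mu=8n^2(n+2)\,(T_0-T_1)(T_{n+1}-T_n)[R^2e_n]_{\{1,\ldots,n\}}.
\]
Its marginal on $\{1,\ldots,n\}$ is $8n^2(n+2)e_n$, and all its other window marginals vanish. Also $|\mu|\le K\|e\|\varphi^{\otimes(n+2)}$. Apply \eqref{eq:block} and mix over $n$ with weights $1/(2n^2)$, giving the remaining weight to independent gaps.

(ii) Split a block $\{0,\ldots,2m-1\}$ into singletons and the disjoint triples $(i,i+m-1,i+m)$, where $i$ is even and $0\le i\le m-2$. There are $q\ge1/6$ triples per coordinate. Make these parts independent. Give each singleton the law $\varphi$, and each triple the law
\[
\varphi^{\otimes3}+q^{-1}(1-T_1)(T_3-T_2)[R^2v]_{\{1\}},
\]
where $v$ is balanced and $\sup|v|/\varphi$ is small. Concatenate independent blocks and shift uniformly.

A triple affects the sum over a run only if the run contains its first coordinate and ends at its second. This happens for at most one triple. It has probability $q$ if $n\ge m$ and probability $0$ otherwise. We have therefore realized $\varphi_n+1_{\{n\ge m\}}v*\varphi_{n-1}$. Mixing over $m$, with weights proportional to $\sup|v_m|/\varphi$, proves (ii).

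(iii) Let $\Sigma_1,\Sigma_2,\Sigma_3$ be the sums over the three thirds of a block of size $3L$. Give the block the density
\[
1+12\,\frac{u}{\varphi_L}(\Sigma_1)\Big\{\frac v{\varphi_L}(\Sigma_2)-\frac v{\varphi_L}(\Sigma_3)\Big\}
\]
with respect to $\varphi^{\otimes3L}$. It lies in $(0,2)$. Every final segment has its reference marginal, by $\int u=0$ if it misses the first third and by antisymmetry otherwise. This also gives $|4h_n|\le\varphi_n$ for the stationary version.

Let $\bar v_j$ be the marginal of $[v]_{\{1,\ldots,L\}}$ on the first $j$ coordinates. Initial segments of size at most $L$ are unperturbed. For $1\le j\le L$, those of sizes $L+j$ and $2L+j$ are perturbed by
\[
12\,u*\bar v_j\qquad\text{and}\qquad12\,u*(v*\varphi_j-\varphi_L*\bar v_j).
\]
A run of $n\ge3L$ gaps ends in an initial segment of uniformly distributed size, and the sum over the rest of the run has its reference law. On averaging, the terms in $\bar v_j$ cancel and $4u*v*\varphi_{n-2L}$ remains.

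(iv) First subtract $[v]_{\{1,\ldots,L\}}$ from $\mu$, where $v$ is its marginal on the whole block. The marginals $\alpha_i$ of the remainder on $\{1,\ldots,i\}$ have integral zero. Subtract
\[
\sum_{i<L}(T_{i+1}-T_i)[R\alpha_i]_{\{1,\ldots,i\}},
\]
which removes all of them. Every coordinate now has first moment zero, so the marginals $\beta_i$ on $\{i+1,\ldots,L\}$ are balanced. Subtract
\[
\sum_{i<L}(T_i-T_{i+1})[R\beta_i]_{\{i+1,\ldots,L\}}.
\]
This removes the $\beta_i$, and it leaves the initial segments unchanged because $\int R\beta_i=0$. Let $Q$ be the total subtracted. Each of the last two steps multiplies the bound by at most $KL^2$.
\end{proof}

\subsection{Matching the centre}

We treat the two parts of Lemma~\ref{lem:2} together.

\emph{Case A.} Here $\nu\ge1$ is fixed, and $\delta>0$ is fixed and small enough for Result~\ref{res:patterns} below. The constants in Results~\ref{res:centre} and~\ref{res:weights} may depend on $\delta$.

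\emph{Case B.} Here $\delta\to0$ and $1\le\nu\le1+\eps(\delta)$, where $\eps(\delta)\in(0,\delta]$ is so small that
\begin{equation}\label{eq:B}
\big|\log\{f_n(t)/\gamma_1^{*n}(t)\}\big|\le\delta nJ(x)/4\qquad\text{for }x\notin[1/X_0,X_0].
\end{equation}
Such a choice is possible. Indeed, $f_n=\gamma_1^{*n}$ at $\nu=1$, so by \eqref{eq:ext} the left side is at most $o(1)nJ+K\log(1+n+t)$ as $\nu\to1$. The last term is below $\delta nJ/8$ outside a compact set of pairs $(n,t)$, and on that set we use continuity in $\nu$. In Case B all constants are independent of $\delta$ and $\nu$.

\begin{Result}\label{res:centre}
There is a sum $h$ of two admissible arrays, with $|h_n|\le\varphi_n/2$, such that $(\varphi_n+h_n)$ has an expansion with rate $I$ whose coefficients $B_j$ satisfy
\[
A_j(x)-B_j(x)=O\big((x-1)^{40}\big)\qquad(x\to1,\ 0\le j\le7).
\]
In Case B, $|h_n|\le K\delta\varphi_n$, and the functions $A_j-B_j$ and their derivatives are $O(\delta)$ on compact sets.
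\end{Result}

\begin{proof}
Let $b_0>0$ be the leading coefficient for $(\varphi_n)$. Put $s=-I'(x)$, which is a local coordinate vanishing at $x=1$. If $v$ is bounded with compact support, Taylor expansion under the convolution integral shows that $v*\varphi_{n-L}$ has an expansion with rate $I$ and leading coefficient
\begin{equation}\label{eq:lead}
b_0(x)\,\hat v(s)/\hat\varphi(s)^L.
\end{equation}

Suppose that balanced corrections have matched the coefficients below order $j$. Let $\Delta$ be the current difference between the coefficients of order $j$. By \eqref{eq:I}, for $x\in[1/2,2]$ the two arrays differ by
\[
n^{-1/2}e^{-\nu nJ(x)}\big\{n^{-j}\Delta(x)+O\big(n^{-j-1}+n(x-1)^{40}\big)\big\}.
\]
This difference is balanced, and its tails are exponentially small by Results~\ref{res:target} and~\ref{res:ref}. Integrating it in $t$, multiplying by $n^j$ and letting $n\to\infty$ gives $\Delta(1)=0$. Doing the same against $t-n$ then gives $\Delta'(1)=0$.

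So the Taylor polynomial $P_j(s)$ of $\Delta/b_0$, of degree at most $39$, is divisible by $s^2$. Choose a linear combination $v^{[j]}$ of $\chi'',\ldots,\chi^{(39)}$ with
\[
\hat v^{[j]}(s)/\hat\varphi(s)=P_j(s)+O(s^{40}).
\]
It is balanced, and adding $n^{-j}v^{[j]}*\varphi_{n-1}$ for $n\ge n_0$ matches order $j$.

In Case B, the coefficients for $f$ and $(\varphi_n)$ are smooth in the parameters and coincide at $(\nu,\delta)=(1,0)$. By induction, each $v^{[j]}$ is $O(\delta)$. Take $n_0=2$ and apply Result~\ref{res:pert}(ii) to the increments of $1_{\{n\ge n_0\}}\sum_jn^{-j}v^{[j]}$. This gives all the assertions.

In Case A, the same argument handles the terms with $j\ge1$ once $n_0$ is large. For $j=0$ we use Result~\ref{res:pert}(iii) in place of $v^{[0]}$. By \eqref{eq:lead}, we need $u$ and $v$ with $\hat u/\hat\varphi^L=s$ and $\hat v/\hat\varphi^L=P_0(s)/s$, up to $O(s^{40})$.

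Seek each in the form $\varphi_L(t)U((t-L)/\sqrt L)$, where $U$ is a polynomial of degree at most $39$ restricted to $[-1,1]$. With $z=s\sqrt L$ and $\xi=(S_L-L)/\sqrt L$ for independent gaps, the ratio of transforms is $E\{U(\xi)e^{-z\xi}\}/Ee^{-z\xi}$. The linear map from $U$ to the first $40$ Taylor coefficients in $z$ converges to its Gaussian counterpart as $L\to\infty$. That map is invertible, since a $U$ in its kernel is orthogonal to itself. The required coefficients are $O(L^{-1/2})$, because neither polynomial has a constant term. Thus $U=O(L^{-1/2})$, and Result~\ref{res:pert}(iii) applies for large $L$.
\end{proof}

\subsection{The missing tails}

Put $D_n=f_n-\varphi_n-h_n$ and $w=(1-\cP)^2D$. The terms $\cP^jD$ decay geometrically in $j$ when $t<n$, and they vanish for $j\ge n$ when $t>n$. Hence
\begin{equation}\label{eq:G}
D=\cG w,\qquad\text{where }\cG w=E_a\sum_{j\ge0}(j+1)\cP^jw
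\end{equation}
and $E_a$ averages over $a$ uniform on $[1/4,1/2]$. For a large threshold $H$, define
\[
\Omega=\{(n,t):\Theta\ge\max(H,n^{1/4})\},\qquad W=\max(w,0)\,1_\Omega.
\]
We will insert rare patterns with frequency $W$. The next result shows that replacing $w$ by $W$ loses little.

\begin{Result}\label{res:weights}
Fix $H$ and $\eps>0$. In Case A, $|w_n-W_n|\le\eps n^{-7}\varphi_n$ outside a compact set of pairs $(n,t)$. In Case B, this holds everywhere once $\delta$ is small enough.
\end{Result}

\begin{proof}
\emph{Extreme $x$.} Let $\Psi=\log\{f_n/(\varphi_n+h_n)\}$. We claim that, for large $X$,
\begin{equation}\label{eq:Psi}
\delta nJ/2\le\Psi\le K\delta nJ\qquad\text{for }x\notin[1/X,X],
\end{equation}
with $K$ independent of $X$. In Case A this follows from \eqref{eq:ext}, \eqref{eq:I} and \eqref{eq:phi}. In Case B it follows from \eqref{eq:B} and the estimates
\[
\log\frac{\gamma_1^{*n}}{\gamma_{\nu+\delta}^{*n}}=(\nu+\delta-1)nJ+O(\delta),\qquad\log\frac{\varphi_n+h_n}{\gamma_{\nu+\delta}^{*n}}=O(\delta n).
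\]

In this range $D=f(1-e^{-\Psi})>0$. One step of $\cP$ at most doubles $nJ$, so by \eqref{eq:Psi} it multiplies $1-e^{-\Psi}$ by at most $K$. With \eqref{eq:ratio}, this gives $0\le\cP D\le D/2$ for large $X$, and therefore $w\ge0$. Enlarge $X$ so that the range lies in $\Omega$. Then $w=W$ there.

\emph{Bounded $x$ and large $n$.} Let $A=\sum_{j\le7}A_jn^{-j}$ and $B=\sum_{j\le7}B_jn^{-j}$. Both are bounded below for large $n$. Put
\[
f^*=n^{-1/2}e^{-\nu nJ}A,\qquad\Psi^*=n(I-\nu J)+\log(A/B),\qquad D^*=f^*(1-e^{-\Psi^*}).
\]
Then $D=D^*+O(n^{-8}f^*)$ for $x\in[1/(2X),2X]$. By Results~\ref{res:ref} and~\ref{res:centre},
\[
\Psi^*=\delta n(x-1)^{40}\{\omega(x)+n^{-1}\omega_1(x,1/n)\},
\]
where $\omega_1$ and its derivatives are bounded. For large $n$ the last factor is bounded below.

If $|x-1|\le Kn^{-1/4}$, then $\Psi^*=O(n^{-9})$, so $|w_n-W_n|\le|w_n|\le Kn^{-8}\varphi_n$. For large $n$ this covers all points outside $\Omega$.

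It remains to bound $w$ from below when $|x-1|\ge n^{-1/4}$. Regard $F(j)=\cP^jD^*$ as a function of a real variable $j\in[0,2]$. The function $z\mapsto\log\{1-\exp(-e^z)\}$ has bounded first and second derivatives. For $x<1$ this gives
\[
(\log F)'=-\nu J(x)+O(n^{-1}),\qquad(\log F)''=O(n^{-2}).
\]
For $x>1$ it gives
\[
(\log F)'=-\nu\{\log x-a(1-1/x)\}+O\Big(\frac1{n(x-1)}\Big),\qquad(\log F)''=O(n^{-1}),
\]
and the expression in braces is at least $\frac12\log x$. In both cases $F''\ge cn^{-1}F$ and $F(j)\asymp F(0)$. Hence
\[
w_n\ge cn^{-1}f^*\min(1,\Psi^*)-Kn^{-8}f^*.
\]
If $\Psi^*\ge1$, this is positive for large $n$. Otherwise $f^*\le K\varphi_n$. Thus $|w_n-W_n|\le Kn^{-8}\varphi_n$ for all large $n$.

The pairs not yet covered form a compact set. In Case B this set does not depend on $\delta$, and $D\to0$ locally uniformly as $\delta\to0$.
\end{proof}

\subsection{Inserting rare patterns}

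\begin{Result}\label{res:patterns}
Suppose that $\delta$ is below a constant depending only on the range of $\nu$. For large $H$ there is an admissible array $\cG W+e'$, and $\|e'\|\to0$ as $H\to\infty$, uniformly in $\delta$ and $\nu$.
\end{Result}

\begin{proof}
Write $C=C(n,t)$. On $\Omega$ we have $H\le\Theta\le C$ and $n+t+C\le K\Theta^4$. Since $|D_n|\le|f_n|+2\varphi_n$, Results~\ref{res:target} and~\ref{res:ref} give, for any fixed small $x_0$,
\begin{equation}\label{eq:env}
tW_n(t)\le\begin{cases}K\Theta^Ke^{-\nu nJ},&x\ge x_0,\\ Ke^{-nJ/2},&x<x_0.\end{cases}
\end{equation}
For the second bound, note that the right side of \eqref{eq:ext} is at most $-nJ+Kn$ when $x$ is small.

\emph{The patterns.} Fix a small $\eta>0$. For $(n,t)\in\Omega$, let $\sigma$ and $\sigma'$ be uniform on $[\eta C+1,\eta C+2]$ and $a$ uniform on $[1/4,1/2]$, all independent.

If $t<n$, the pattern is the list of gaps
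\[
(\sigma,\underbrace{x,\ldots,x}_{n},\sigma').
\]
Its \emph{main} windows are those lying within the $n$ equal gaps.

If $t>n$, put $m=\lfloor\eta C\rfloor$ and $y=(t-\sigma-\sigma')/n$. The pattern is
\[
(\underbrace{a,\ldots,a}_{m},\ \underbrace{y+\sigma,y,\ldots,y,y+\sigma'}_{n},\ \underbrace{a,\ldots,a}_{m}).
\]
The middle $n$ gaps form its \emph{core}. When $n=1$, the core is the single gap $t$. The main windows are those that contain the core and are not end windows. Since $C\le K(t-n)$, for small $\eta$ and large $H$ we have $y\ge1$ and $2\le2m\le t-n$.

All other windows are called \emph{stray}. In particular, every end window is stray.

\emph{Stray windows are much less rare than the pattern.} We claim that a stray window with $n'$ gaps and sum $t'$ satisfies
\begin{equation}\label{eq:cost}
C(n',t')\le C-c_1\Theta,\qquad\text{and}\qquad C(n',t')\le nJ(x)/4\quad\text{if }x<x_0,
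\end{equation}
for suitable $\eta$, $x_0$ and $c_1>0$ that do not depend on $\delta$. We use two bounds.
\begin{enumerate}[(a)]
\item If $t'/n'$ lies between $1$ and $x$, and $|t'-n'|\le|t-n|-\eta C/4$, then convexity of $I$ gives
\[
C(n',t')\le C\,\frac{|t'-n'|}{|t-n|}\le C-\frac{\eta CI(x)}{4|x-1|}\le C-c\eta\Theta.
\]
\item If $t'/n'\ge1/4$ and $|t'-n'|\le3\eta C$, then $C(n',t')\le K|t'-n'|\le K\eta C$. For small $\eta$ this is at most $nJ(x)/4$, which is at most $C/4$.
\end{enumerate}

Suppose that $t<n$. A stray window contains $\sigma$ or $\sigma'$. If $t'\ge n'$, then (b) applies. Otherwise (a) applies, and necessarily $\eta C<n-t$. This second case cannot occur for $x<x_0$ if we take $\eta J(x_0)\ge1$.

Suppose that $t>n$. A stray window containing the core has at least $m$ outer gaps, so (a) applies. Bound (a) also covers windows made only of gaps $y$, and (b) covers those made only of gaps $a$.

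In the remaining case $n\ge2$. By symmetry the window consists of at most $m$ outer gaps, the gap $y+\sigma$, and $j\le n-2$ gaps $y$. By convexity in $j$, it suffices to check $j=0$ and $j=n-2$. For $j=0$, subadditivity and $I'\le K$ give
\[
C(n',t')\le mI(a)+I(x)+K\sigma\le C/2+K\eta C\le3C/4.
\]
For $j=n-2\ge1$ we have $t'/n'\le x$, because $\sigma\le(n-1)\sigma'$. Also $-m\le t'-n'\le t-n-\sigma'$. So (a) applies if $t'\ge n'$, and (b) applies otherwise. This proves \eqref{eq:cost}.

Now take $\delta$ so small that the bound in \eqref{eq:Theta} is at most $c_1\Theta/2$. Combining \eqref{eq:phi}, \eqref{eq:env} and \eqref{eq:cost} gives
\begin{equation}\label{eq:key}
tW_n(t)\le K\Theta^Ke^{-c\Theta}\varphi_{n'}(t')
\end{equation}
for every possible stray window of the pattern.

\emph{The total effect of the patterns.} Let $\Pi_L$ be the measure on $(0,\infty)^L$ obtained by weighting the patterns of size $L$ by $W_n(t)\,dt$, summing over $n$, and averaging over $a,\sigma,\sigma'$.

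Given $(n,t)$, the sum over a stray window has density at most $4n$. To see this, vary $\sigma$ or $\sigma'$ when $t<n$. When $t>n$, vary $a$ if the window has an outer gap. If it has none, vary the variable $\sigma$ or $\sigma'$ belonging to a long gap that the window omits.

Since $L\le K\Theta^4$, it follows from \eqref{eq:key} that the stray part of the marginal of $\Pi_L$ on any window of size $n'$ is at most $\eps_HL^{-20}\varphi_{n'}$, where
\[
\eps_H=K\sum_n\int1_\Omega\,\Theta^Ke^{-c\Theta}\,\frac{dt}{t}.
\]
On $\Omega$, $\Theta$ is at least each of $H$, $n^{1/4}$ and $J(x)\min(1,|x-1|)$. Hence $\eps_H\to0$ as $H\to\infty$.

Next consider the main windows. A run of $n+j$ equal gaps contains $j+1$ windows of size $n$, and changing variables from its sum to theirs gives the factor $(n+j)/n$. So for $t<n$ the main windows contribute exactly $\cG W$.

For $t>n$, a core has $j+1$ main windows with $j$ outer gaps when $j<m$, and at most $j+1$ otherwise. All of them satisfy $t'>n'$. Their contribution therefore differs from $\cG W$ only in terms at points $(n',t')=(n+j,t+ja)$ with $j\ge m$ and $t'>n'$. Bound (a) applies at these points and $n'\le t'\le2t$, so \eqref{eq:key} holds for them too. There are at most $n'$ such terms at a given point, each with multiplicity at most $n'$. Their total has norm at most $K\sup_{\Theta\ge H}\Theta^Ke^{-c\Theta}$, which tends to zero.

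\emph{Insertion.} All end windows are stray. By Result~\ref{res:pert}(iv), some $Q_L$ with $|Q_L|\le K\eps_HL^{-16}\varphi^{\otimes L}$ has the same end-window marginals as $\Pi_L$. For large $H$, the measure
\[
\varphi^{\otimes L}+8L^3(\Pi_L-Q_L)
\]
is therefore a probability law to which \eqref{eq:block} applies. Mix over $L$ with weights $1/(2L^2)$, giving the remaining weight to independent gaps. This shows that the sum of the marginals of $\Pi_L-Q_L$, over all $L$ and all windows of size $n$, is an admissible array. The stray windows and the $Q_L$ contribute at most $K\eps_H\varphi_n\sum_{L\ge n}L^{-15}$ to it. Together with the calculation for main windows, this proves the result.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:2}]
We first show that
\begin{equation}\label{eq:Gbound}
|d_n|\le n^{-7}\varphi_n\ \text{ for all }n\qquad\text{implies}\qquad\|\cG d\|\le K.
\end{equation}
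For $t<n$, \eqref{eq:phi} bounds $|(\cG d)_n|/\varphi_n$ by
\[
K\sum_{j\ge0}(j+1)(1+j/n)^{1/2}(n+j)^{-7}\le Kn^{-5}.
\]
For $t>n$, put $x_j=(t-ja)/(n-j)$. The derivative of $C(n-j,t-ja)$ in $j$ is
\[
(x_j-a)I'(x_j)-I(x_j)\ge\tfrac12I'(x_j)\ge0,
\]
and $x_j\ge7/6$ for $j\ge n/4$. So the terms with $j\le n/2$ total at most $Kn^{-5}\varphi_n$, and the others total at most $Kn^2e^{-cn}\varphi_n$. This proves \eqref{eq:Gbound}.

By \eqref{eq:G},
\[
f_n=\varphi_n+h_n+(\cG W+e')_n+e_n,\qquad\text{where }e=\cG(w-W)-e'.
\]
Here $h$ is a sum of two admissible arrays and $\cG W+e'$ is a third. By Lemma~\ref{lem:1}, $e$ is balanced. Choose $H$ so that $\|e'\|$ is small, and then apply Result~\ref{res:weights} with a small $\eps$.

In Case B, \eqref{eq:Gbound} gives $\|e\|\le c_0$ for a sufficiently small $\delta$. Then $e$ is a fourth admissible array, by Result~\ref{res:pert}(i). Hence $f$ is realizable for all $1\le\nu\le1+\eps(\delta)$.

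In Case A, split $w-W$ into its restriction to the exceptional compact set and the rest. The image of the first part under $\cG$ is supported in a set $\{n\le n_1,\ t\le n_1\}$. Indeed, for $t<n$ both coordinates can only decrease, and for $t>n$ the condition $t+ja>n+j$ bounds $j$. So outside this set $e$ agrees with an array $\tilde e$ whose norm is as small as we wish, and $\tilde e_n$ is balanced for $n>n_1$.

For $n\le n_1$, put $\xi=(t-n)/\sqrt n$ and balance $\tilde e_n$ by subtracting $(\alpha_n+\beta_n\xi)1_{\{|\xi|\le1\}}\varphi_n$. By \eqref{eq:phi}, the Gram matrix of $1$ and $\xi$ under $1_{\{|\xi|\le1\}}\varphi_n$ is uniformly positive definite. So this multiplies the norm by at most a constant independent of $n_1$. The resulting array is admissible by Result~\ref{res:pert}(i), and it agrees with $e$ for $t>2n_1$. Using it in place of $e$ proves the lemma with $t_0=2n_1$.
\end{proof}

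\section{Proof of Theorem~\ref{thm}}

Parts (i) and (ii) follow from Lemmas~\ref{lem:1} and~\ref{lem:2}.

For (iii), let $d_m=E(Y_m-m)^+=E(m-Y_m)^+$. If \eqref{eq:goal} held at both $m$ and $2m$, splitting $(0,2m]$ into two halves would give
\begin{equation}\label{eq:sub}
d_{2m}\le2d_m.
\end{equation}
For $Y_m$, the ratios $p_{m-1}/p_m$ and $p_{m+1}/p_m$ have product $q_m^2$, where $q_m=(1+1/m)^{-\nu/2}$. The smaller ratio is at most $q_m$, so log-concavity gives $d_m\le\sum_{j\ge1}jq_m^j$. The larger is at least $q_m$, so $d_m\ge p_mq_m\ge(1-2d_m)q_m$. Thus
\[
\frac{q_m}{1+2q_m}\le d_m\le\frac{q_m}{(1-q_m)^2}.
\]
If $\nu\ge10m$, then $q:=q_m\le2^{-\nu/(2m)}\le1/32$. By concavity, $1+u/2\le(1+u)^{3/5}$ for $u\in[0,1]$, so $q_{2m}\ge q^{3/5}$. Consequently
\[
d_{2m}\ge\frac{q^{3/5}}{1+2q^{3/5}}\ge\frac{16}{5}\,q>2\Big(\frac{32}{31}\Big)^2q\ge2d_m,
\]
which contradicts \eqref{eq:sub}. \qed

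\end{document}
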